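\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EN}{\mathcal{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Sharp Stability Thresholds for Zero-Noise Adam in a Convex Well}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The differential equation for Adam converges when its averaging rates satisfy $\rho_2\leq4\rho_1$, and the constant $4$ is optimal over general objectives.
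Simulations of Huffman and Cohen in a single convex well nevertheless converge up to about twice this ratio.
We ask what determines the threshold of a given well.
For an even, strictly convex potential $U$ on the line with $U^{1/p}$ concave on each side of the minimum, we construct a new Lyapunov function and prove global convergence for $\rho_2/\rho_1\leq(5p-2)/(p-1)$.
This constant is optimal for every such well whose force has order $p-1$ at the minimum.
It equals $8$ for the quadratic, pseudo-Huber and log-cosh losses.
For these losses we also determine the effect of the regularizer $\varepsilon$: global convergence first fails at $\rho_2/\rho_1=8+(\frac32+o(1))(365\rho_1/U''(0))^{2/3}\varepsilon^{1/3}$, and an attracting cycle exists just beyond this value.
In every dimension, periodic solutions appear just above the ratio $8$ near almost every nondegenerate minimum, and we give a spectral criterion for their stability.
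As an application, we obtain a collective oscillation of mean-field Adam that is attracting for every number of particles.
\end{abstract}

\maketitle

\section{Introduction}

Adam \cite{KB} divides a moving average of the gradient by the square root of a moving average of its square.
When the learning rate $h$ tends to zero and the averaging coefficients are $\beta_i=1-\rho_ih$, the iteration without bias correction becomes
\begin{equation}\label{eq:adam}
	\dot x=-\frac{m}{\sqrt{v+\varepsilon}},\qquad
	\dot m=\rho_1\bigl(\nabla U(x)-m\bigr),\qquad
	\dot v=\rho_2\bigl((\nabla U(x))^2-v\bigr),
\end{equation}
with vector operations taken coordinatewise.
The convergence theory of this system requires the ratio $\rho\defeq\rho_2/\rho_1$ to be at most $4$ \cite{BG,BB}.
Huffman and Cohen \cite{HC} enlarged the range to $\rho\leq4(1+\varepsilon/K^2)$ for forces bounded by $K$, including forces that depend on a probability law.
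They proved this range optimal by building a potential on $\RR^3$ around a prescribed periodic orbit.

Their experiments show something different for an ordinary loss.
For $U(x)=\sqrt{1+x^2}-1$, the observed onset of oscillations tends to $\rho=8$ as $\varepsilon$ decreases \cite[Section~E.3]{HC}.
They report this value without an explanation.
In this paper we ask which feature of a well sets its threshold, and we answer the question for a class that contains both of the non-interacting wells they simulate.

\subsection{From the energy condition to the shape of the well}

Take $d=1$ and $\rho_1=1$, and write $g=U'(x)$ and $a=\sqrt{v+\varepsilon}$.
The energy $\EN\defeq U(x)+m^2/(2a)$ of \cite{BG} satisfies
\begin{equation}\label{eq:old-energy}
	\dot\EN=-\frac{m^2}{a}\left(1-\frac\rho4\,\frac{v-g^2}{a^2}\right).
\end{equation}
The constant $4$ results from discarding $g^2$, and it is relevant when the momentum is large only where the force is small.
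A convex well limits this separation.
In a fast harmonic oscillation, the mean of $m^2g^2$ is half the product of the means of $m^2$ and $g^2$, while $v$ is close to the mean of $g^2$.
This suggests the constant $8$.

The averaging argument says nothing about motions on the time scale of the memory, so it cannot give global convergence.
Our main observation is that it is the leading order of an exact identity.
For $U(x)=x^2/2$ and $\rho=8$, put $P=(x^2+\varepsilon)/a^2$.
Then
\begin{align*}
	\FF&=a^{1/4}\left(x^2+\frac{m^2}{a}-xm(P-1)+\frac{a^3}{12}(P-1)^2(14P+13)\right)
\intertext{is nonnegative and satisfies}
	\dot\FF&=-2\varepsilon a^{-11/4}m^2-\frac{a^{13/4}}{12}(P-1)^2\bigl(154P^2+109P+169\bigr).
\end{align*}

\subsection{Main contributions}

We extend this identity to a class of wells and use it on both sides of the threshold.
\begin{enumerate}[label=\textup{(\roman*)}]
	\item \textit{A threshold determined by the shape.}
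	If $U$ is even and strictly convex, and $U^{1/p}$ is concave on $(0,\infty)$, then every solution converges provided that
	\begin{equation*}
		\rho\leq\frac{5p-2}{p-1}\left(1+\frac{\varepsilon}{K^2}\right).
	\end{equation*}
	This is Theorem~\ref{thm:main}.
	The constant is $8$ for $p=2$ and $6$ for $p=4$, and it decreases to $5$ as $p\to\infty$.
	Proposition~\ref{prop:sharp} shows that it is the exact $\varepsilon$-uniform threshold of each such well with $U'(x)\sim cx^{p-1}$ as $x\downarrow0$.
	\item \textit{The onset of oscillations.}
	For $p=2$, Theorem~\ref{thm:onset} locates the end of global convergence to order $\varepsilon^{1/3}$, with the exact coefficient.
	Every solution converges below this value, and an attracting cycle coexists with the stable equilibrium just above it.
	\item \textit{Cycles in every dimension.}
	Theorem~\ref{thm:cycles} constructs periodic solutions just above $\rho=8$ near any minimum with a nonresonant positive definite Hessian.
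	Their stability is decided by comparing certain eigenvalues with $1/9$.
	Corollary~\ref{cor:particles} applies this criterion to an interacting model, uniformly in the number of particles.
\end{enumerate}

The convergence results concern even wells and separable sums of them.
We do not prove convergence beyond the range of \cite{HC} for interacting forces, and we do not claim that the factor $1+\varepsilon/K^2$ is optimal.

\subsection{Related work}

\textit{Continuous-time models.}
The results of Belotto da Silva and Gazeau \cite{BG}, Barakat and Bianchi \cite{BB}, and Huffman and Cohen \cite{HC} all rest on energies of the form \eqref{eq:old-energy}.
They allow much more general objectives than Theorem~\ref{thm:main}.
We know of no earlier global convergence theorem that holds for all $\varepsilon>0$ at a ratio $\rho>4$, even for $x^2/2$.
The numerical observation of the value $8$, and of coexisting attractors, is due to \cite{HC}.

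\textit{Oscillations of the discrete algorithm.}
Cycles and spikes at a fixed learning rate are studied in \cite{BW,MWE,FY}.
For power-law losses, Bai et~al.\ \cite{Bai} and Tang, Chen and Liu \cite{TCL} find boundaries in the $(\beta_1,\beta_2)$ plane that depend on the exponent.
The linear boundaries they report have $(1-\beta_2)/(1-\beta_1)<4$, where \eqref{eq:adam} always converges, so they describe a different instability from ours.
The sign vectors in Theorem~\ref{thm:cycles} also index period-two orbits of RMSProp at large learning rates, as shown by Loh et~al.\ \cite{Loh}.

\textit{Methods.}
Correcting an energy by a term linear in the momentum is a standard device for damped systems \cite{HJ,BBJ}, and it is used for the convergence rates in \cite{HC}.
What is new here is the combination of such a term with a power weight in $a$ and a third term that cancels the remaining linear part exactly.
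Our local analysis uses averaging \cite{SVM}, the mode decomposition of Pecora and Carroll \cite{PC}, and the exchange-of-stability argument of Crandall and Rabinowitz \cite{CR}.

\subsection{Organization}

Section~\ref{sec:main} states the results.
Section~\ref{sec:energy} constructs the Lyapunov function, and Section~\ref{sec:convergence} deduces global convergence.
Section~\ref{sec:onset} treats the onset of oscillations.
An a priori bound and the proof of sharpness are given in Appendices~\ref{sec:aux} and~\ref{sec:sharp}.

\section{Model and main results}\label{sec:main}

\subsection{Notation}

Unless stated otherwise, $\rho_1,\rho_2,\varepsilon>0$.
A \textit{solution} is a $C^1$ solution of \eqref{eq:adam} with $v\geq0$, and the \textit{origin} is the state $x=m=v=0$.
We call a periodic solution \textit{attracting} if all its nontrivial Floquet multipliers lie in the open unit disc, and \textit{unstable} if one lies outside the closed disc.
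The letters $c$ and $C$ denote positive constants that may vary between lines.

Two scalings will be used.
Replacing $x(t)$, $m(t)$, $v(t)$ and $U(y)$ by $\rho_1x(t/\rho_1)$, $m(t/\rho_1)$, $v(t/\rho_1)$ and $\rho_1U(y/\rho_1)$ sets $\rho_1=1$.
This divides the Hessian by $\rho_1$ and preserves $\rho$, $\varepsilon$ and the range of the force.
The system is also invariant under $(U,m,v,\varepsilon)\mapsto(cU,cm,c^2v,c^2\varepsilon)$.
All proofs take $\rho_1=1$.

\subsection{Wells and their solutions}

\begin{defn}
	Let $1<p\leq\infty$ and $\tau\defeq1-1/p$.
	A \textit{$p$-well} is an even function $U\in C^1(\RR)\cap C^2(\RR\setminus\{0\})$ with $U(0)=0$ such that, for $x\neq0$,
	\begin{equation*}
		U''(x)>0,\qquad \tau_U(x)\defeq\frac{U(x)U''(x)}{U'(x)^2}\leq\tau.
	\end{equation*}
	We set $\tau_U(0)\defeq\tau$, $K\defeq\sup\lvert U'\rvert\in(0,\infty]$, and
	\begin{equation*}
		r_p\defeq2+\frac3\tau=\frac{5p-2}{p-1},\qquad r_\infty=5.
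	\end{equation*}
\end{defn}

The bound on $\tau_U$ says that $U^{1/p}$, or $\log U$ when $p=\infty$, is concave on $(0,\infty)$.
By \eqref{eq:old-energy}, $\dot\EN\leq\rho\EN/2$, so solutions in a well exist for all positive times.
If $U'$ is not Lipschitz at zero, our statements apply to every solution.

\subsection{Examples}

\begin{ex}
	The power $\lvert x\rvert^p$ is a $p$-well with $\tau_U\equiv\tau$.
	The log-cosh loss is a $2$-well, since $\tau_U=\log(1+\sinh^2x)/(2\sinh^2x)\leq1/2$.
\end{ex}

\begin{ex}
	The single well $\sqrt{1+x^2}-1$ of \cite{HC} is a $2$-well, because $\tau_U=1/(R+R^2)$ with $R=U+1\geq1$.
	Their quartic well $(1+x^4)^{1/4}-1$ is a $4$-well, because $\tau_U=3/(R+R^2+R^3+R^4)$ with $R=U+1$.
\end{ex}

\subsection{First main result: global convergence}

\begin{thm}\label{thm:main}
	Let $U$ be a $p$-well, and suppose that
	\begin{equation}\label{eq:condition}
		\rho_2\leq r_p\,\rho_1\left(1+\frac{\varepsilon}{K^2}\right),
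	\end{equation}
	where $\varepsilon/K^2=0$ if $K=\infty$.
	Then every solution of \eqref{eq:adam} converges to the origin.
\end{thm}

For $p=2$, the range \eqref{eq:condition} is exactly twice that of \cite{HC}.
The theorem applies coordinate by coordinate to a separable sum $U$ of wells satisfying \eqref{eq:condition}.
For the mean-field objective $Q(\nu)=\int U\dd\nu$, it therefore gives almost sure convergence of $(X_t,M_t,V_t)$ to the origin from every initial law, with no moment condition on any of the three variables.

\subsection{Sharpness of the constant}

\begin{prop}\label{prop:sharp}
	Let $1<p<\infty$, and let $U$ be a $p$-well with $U'(x)\sim cx^{p-1}$ as $x\downarrow0$.
	If $\rho_2>r_p\rho_1$, then \eqref{eq:adam} has a nonconstant periodic solution for every sufficiently small $\varepsilon>0$.
\end{prop}

For each of these wells, all solutions converge for all $\varepsilon>0$ if and only if $\rho\leq r_p$.
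In particular, the thresholds of the two wells of \cite{HC} are $8$ and $6$.
The value $r_\infty=5$ is also optimal for its class, since every $p$-well is an $\infty$-well.

\subsection{Second main result: the onset of oscillations}

For $\lambda>0$, define
\begin{equation*}
	\Delta_\lambda(\varepsilon)\defeq\frac32\left(\frac{365\rho_1}{\lambda}\right)^{2/3}\varepsilon^{1/3}.
\end{equation*}

\begin{thm}\label{thm:onset}
	Fix $\rho_1>0$, $\vartheta\in(0,1)$, and a $2$-well $U\in C^\infty(\RR)$ with $\lambda\defeq U''(0)>0$.
	There are $\varepsilon_0,\delta_0>0$ such that, for $0<\varepsilon<\varepsilon_0$:
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item If $\rho\leq8+(1-\vartheta)\Delta_\lambda(\varepsilon)$, then every solution converges to the origin.
		\item If $8+(1+\vartheta)\Delta_\lambda(\varepsilon)\leq\rho\leq8+\delta_0$, then there is an attracting nonconstant periodic solution.
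	\end{enumerate}
\end{thm}

The origin is linearly stable for all parameters, so two attractors coexist in case (ii).
In the variable $\alpha=\rho/4$ of \cite{HC}, with $\rho_1=\lambda=1$, global convergence ends at $\alpha=2+(19.15\ldots+o(1))\,\varepsilon^{1/3}$.

Part (ii) is a case of a local result that needs no symmetry or separability.
Let $H$ be a positive definite $d\times d$ matrix.
Call $\sigma\in\{\pm1\}^d$ \textit{admissible} if $h_i\defeq\sigma_i(H\sigma)_i>0$ for all $i$.
The matrix $\mathsf L\defeq\operatorname{diag}(h)^{-1}H$ then has positive eigenvalues $\gamma_1=1,\gamma_2,\ldots,\gamma_d$, the first belonging to $\sigma$.
Call $\sigma$ \textit{nonresonant} if none of $\gamma_2,\ldots,\gamma_d$ is the square of an integer.

\begin{thm}\label{thm:cycles}
	Let $U$ be smooth near $0\in\RR^d$, with $\nabla U(0)=0$ and $H=\nabla^2U(0)$ positive definite.
	Let $\sigma$ be admissible and nonresonant, and set
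	\begin{equation*}
		\lambda\defeq\Bigl(\sum_ih_i\Big/\sum_ih_i^{-1}\Bigr)^{1/2}.
	\end{equation*}
	For fixed $\rho_1>0$ and $\vartheta\in(0,1)$, there is $\delta_0>0$ such that \eqref{eq:adam} has a nonconstant periodic solution whenever
	\begin{equation}\label{eq:window}
		8+(1+\vartheta)\Delta_\lambda(\varepsilon)\leq\rho\leq8+\delta_0.
	\end{equation}
	Its amplitude is $O(\rho-8)$, and to leading order it oscillates along $\sigma$.
	It is attracting if $\gamma_k<1/9$ for all $k\geq2$, and unstable if $\gamma_k>1/9$ for some $k\geq2$.
\end{thm}

Admissible vectors always exist, since a maximizer of $\sigma^{\mathsf T}H\sigma$ satisfies $h_i\geq H_{ii}$.
For fixed $\sigma$, each resonance is a polynomial condition on $H$, and none holds at $H=I+\sigma\sigma^{\mathsf T}$.
The theorem therefore applies for Lebesgue-almost every Hessian.
No objective with such a minimum admits a guarantee of the form ``all solutions converge whenever $\rho\leq r$ and $\varepsilon>0$'' with $r>8$.

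\subsection{Dependence on the number of particles}

Reversing the sign of the interaction in \cite[Example~2.6]{HC} gives, for $\beta>0$, the objective
\begin{equation*}
	Q(\nu)=\int\log\cosh x\,\nu(\mathrm dx)+\frac\beta2\left(\int\tanh x\,\nu(\mathrm dx)\right)^2.
\end{equation*}
Its $N$-particle dynamics is \eqref{eq:adam} for $U(x)=NQ(N^{-1}\sum_j\delta_{x_j})$.

\begin{cor}\label{cor:particles}
	Let $\lambda=1+\beta$, and fix $\rho_1>0$ and $\vartheta\in(0,1)$.
	There is $\delta_0>0$, independent of $N$, such that under \eqref{eq:window} the particle system has a nonconstant periodic solution in which all particles coincide.
	This solution does not depend on $N$.
	For every $N\geq2$, it is attracting if $\beta>8$ and unstable if $\beta<8$.
\end{cor}

\section{Energy estimates}\label{sec:energy}

Throughout this section, $U$ is a $p$-well, $\rho>0$ is arbitrary, and $\varepsilon=0$ is allowed.
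We work on the set where $0\leq v<K^2$ and $a=\sqrt{v+\varepsilon}>0$.

\subsection{The exact identity}

Write $g=U'$ and define
\begin{equation*}
	\kappa\defeq\frac\rho2,\qquad
	j\defeq\frac1{3+2\tau}\in\left[\frac15,\frac13\right),\qquad
	\ell\defeq\frac{2U}{g},\qquad
	P_y\defeq\frac{g(y)^2+\varepsilon}{a^2},\qquad P\defeq P_x.
\end{equation*}
Then $\dot a=\kappa a(P-1)$ and $P-1=(g^2-v)/a^2$.
With $\ell(0)=0$, the function $\ell$ is odd and Lipschitz, since $\lvert\ell\rvert\leq2\lvert x\rvert$ by convexity and $\ell'=2-2\tau_U$.
Let $x_a\geq0$ be the unique point with $g(x_a)^2=v$.
For $y\geq0$, the sign of $P_y-1$ is that of $y-x_a$.
Set $b_0\defeq1+j\kappa$, $b_1\defeq(2-j)\kappa$, and
\begin{align*}
	\sB(x,a)&\defeq-j\kappa a^j\ell(x)(P-1),\\
	\sC(x,a)&\defeq j\kappa a^{j+1}\int_{x_a}^{\lvert x\rvert}\ell(y)(P_y-1)(b_0+b_1P_y)\dd y,\\
	\FF&\defeq2a^jU(x)+a^{j-1}m^2+\sB m+\sC.
\end{align*}
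The associated dissipation is
\begin{align*}
	\DD&\defeq j\kappa^2a^{j+1}(P-1)\int_{x_a}^{\lvert x\rvert}\ell(y)\,q(P_y)\dd y,\\
	q(z)&\defeq(3-j)b_1z^2-(1-j)(b_1-b_0)z+(1+j)b_0.
\end{align*}

\begin{prop}\label{prop:identity}
	Along a solution, $\FF$ is locally Lipschitz and, for almost every $t$,
	\begin{equation}\label{eq:identity}
		\dot\FF=-a^{j-1}m^2\left[2-\frac{2\rho}{r_p}\frac{v}{a^2}
		+j\rho\bigl(\tau-\tau_U(x)\bigr)\frac{g^2+v}{a^2}\right]-\DD.
	\end{equation}
\end{prop}

\begin{proof}
	The integrand of $\sC$ vanishes at $x_a$, so differentiation produces no term from the lower limit.
	Using $a\,\partial_aP_y=-2P_y$, we obtain
	\begin{equation*}
		\partial_x\sC=j\kappa a^{j+1}\ell(P-1)(b_0+b_1P),\qquad
		a\,\partial_a\sC=-j\kappa a^{j+1}\int_{x_a}^{\lvert x\rvert}\ell(y)q(P_y)\dd y.
	\end{equation*}
	Both derivatives extend continuously to $x=0$ and to $v=0$.
	At times when $x\neq0$, the terms of $\FF$ have derivatives
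	\begin{align*}
		\tfrac{\mathrm d}{\mathrm dt}(2a^jU)&=-2a^{j-1}gm+2j\kappa a^jU(P-1),\\
		\tfrac{\mathrm d}{\mathrm dt}(a^{j-1}m^2)&=2a^{j-1}gm-a^{j-1}m^2\bigl(2+(1-j)\kappa(P-1)\bigr),\\
		\tfrac{\mathrm d}{\mathrm dt}(\sB m)&=\sB g+m\bigl(\kappa(P-1)a\,\partial_a\sB-\sB\bigr)-a^{-1}m^2\partial_x\sB,\\
		\tfrac{\mathrm d}{\mathrm dt}\sC&=-a^{-1}m\,\partial_x\sC-\DD.
	\end{align*}
	Since $\ell g=2U$, the term $\sB g$ cancels $2j\kappa a^jU(P-1)$.
	Since $a\,\partial_a\sB=j\kappa a^j\ell\,(j+(2-j)P)$, we have
	\begin{equation*}
		\kappa(P-1)a\,\partial_a\sB-\sB=a^{-1}\partial_x\sC,
	\end{equation*}
	and all terms linear in $m$ cancel.
	Finally,
	\begin{equation}\label{eq:Bx}
		\partial_x\bigl(\ell(P-1)\bigr)=\frac{(2+2\tau_U)g^2-(2-2\tau_U)v}{a^2}.
	\end{equation}
	Because $1-j=j(2+2\tau)$, the coefficient of $-a^{j-1}m^2$ is
	\begin{equation*}
		2+\frac{2j\kappa}{a^2}\bigl((\tau-\tau_U)g^2-(\tau+\tau_U)v\bigr).
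	\end{equation*}
	This is the bracket in \eqref{eq:identity}, as $4j\kappa\tau=2\rho/r_p$.

	Times with $x=0$ and $m\neq0$ are isolated.
	When $x=m=0$, both Lipschitz factors of $\sB m$ vanish, so this product has derivative zero and \eqref{eq:identity} still holds.
\end{proof}

\subsection{Signs and coercivity}

Let $\FF_0\defeq2a^jU+a^{j-1}m^2+\sC$.

\begin{lem}\label{lem:signs}
	The following hold.
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item We have $0\leq\sC\leq C\DD$, with $C$ locally uniform in $\rho>0$.
		Each of $\sC$ and $\DD$ vanishes exactly when $g^2=v$.
		\item We have $a^{1-j}\sB^2\leq2\sC$, and hence $\frac14\FF_0\leq\FF\leq2\FF_0$.
		\item A solution with $\DD=0$ on a time interval satisfies $x=m=v=0$ there.
	\end{enumerate}
\end{lem}

\begin{proof}
	We first check that $q>0$ on $[0,\infty)$.
	This is clear if $b_1\leq b_0$.
	Otherwise $0<b_1-b_0<2\kappa(1-j)$ and $b_0b_1>\kappa^2j(2-j)$.
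	The discriminant of $q$ is then less than
	\begin{equation*}
		4\kappa^2\bigl((1-j)^4-(3-j)(1+j)\,j(2-j)\bigr)\leq4\kappa^2\left(1-3\cdot\frac9{25}\right)<0.
	\end{equation*}
	Consequently $b_0+b_1z\leq Cq(z)$ for $z\geq0$.
	For $y$ between $x_a$ and $\lvert x\rvert$, the number $P_y-1$ lies between $0$ and $P-1$.
	Comparing the two integrals proves (i).

	For (ii), put $\Lambda(y)=\ell(y)(P_y-1)$.
	By \eqref{eq:Bx}, $j\kappa\Lambda'(y)\leq(1-j)\kappa P_y\leq b_0+b_1P_y$.
	Since $\Lambda(y)$ has the sign of $y-x_a$,
	\begin{equation*}
		a^{1-j}\sB^2=2j^2\kappa^2a^{j+1}\int_{x_a}^{\lvert x\rvert}\Lambda\Lambda'\dd y\leq2\sC.
	\end{equation*}
	Thus $\lvert\sB m\rvert\leq(a^{j-1}m^2+\sC)/\sqrt2$, which gives the comparison.

	In (iii), the equality $g^2=v$ gives $\dot v=0$.
	Hence $\lvert g\rvert$ is constant, and so is $x$.
	The first two equations of \eqref{eq:adam} then give $m=0$ and $g=0$, so $x=v=0$.
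\end{proof}

The constant $365$ comes from the following evaluation.

\begin{lem}\label{lem:365}
	Let $U$ be a smooth $2$-well with $U''(0)=1$.
	As $a\to0$ and $\rho\to8$ with $P$ bounded,
	\begin{equation*}
		\sC=O(a^{13/4}),\qquad \DD=a^{13/4}\bigl(\mathsf d(P)+o(1)\bigr),
	\end{equation*}
	where $\mathsf d(P)\defeq\frac1{12}(P-1)(154P^3-45P^2+60P-169)$.
	The mean of $\mathsf d(2\cos^2\phi)$ over a period is $365/16$.
\end{lem}

\begin{proof}
	Here $j=1/4$, $\kappa\to4$, and $q(z)\to\frac{77}4z^2-\frac{15}4z+\frac52$.
	Both $x$ and $x_a$ tend to zero, so $\ell(y)\dd y=\frac12a^2(1+o(1))\dd P_y$.
	Integration gives the two expansions.
	The first four moments of $2\cos^2\phi$ are $1$, $\frac32$, $\frac52$ and $\frac{35}8$.
	The mean of $\mathsf d$ is therefore $\frac1{12}(154\cdot\frac{15}8-45+30)=\frac{365}{16}$.
\end{proof}

\section{Proof of the convergence theorem}\label{sec:convergence}

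\begin{proof}[Proof of Theorem~\ref{thm:main}]
	\textit{Step 1: enter the domain of $\FF$.}
	Suppose that $K<\infty$ and that $v\geq K^2$ at all times.
	Then $\dot v\leq-\rho(K^2-g^2)$, so $K^2-g^2$ is integrable in time.
	The momentum is bounded, so $x$ is Lipschitz in time.
	The function $U'$ is uniformly continuous, being continuous, bounded and monotone.
	It follows that $g^2\to K^2$, and by symmetry we may assume that $x\to+\infty$.
	But then $m\to K$, so $\dot x<0$ eventually, a contradiction.
	Hence $v<K^2$ at some time $t_0$, and the equation for $v$ preserves this inequality.
	For $K=\infty$, take $t_0=0$.

	\textit{Step 2: identify the limit.}
	For $t\geq t_0$, condition \eqref{eq:condition} gives $\rho v/a^2\leq r_p$.
	Proposition~\ref{prop:identity} therefore yields $\dot\FF\leq-\DD$.
	By Lemma~\ref{lem:signs}, $\DD$ is integrable and $\varepsilon^{j/2}U(x)\leq2\FF(t_0)$.
	Thus $x$ is bounded, $m$ is bounded, and $v$ remains in a compact subset of $[0,K^2)$.
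	If $t_n\to\infty$, a subsequence of the translates of the solution by $t_n$ converges locally uniformly to a solution with $\DD\equiv0$.
	By Lemma~\ref{lem:signs}(iii), this limit is the origin.
\end{proof}

\section{Proofs of the results on the onset of oscillations}\label{sec:onset}

We first construct the periodic solutions and compute their multipliers.
We then show that, in a $2$-well, any failure of convergence near $\rho=8$ forces the same balance of terms as on these solutions.

\subsection{A family of periodic solutions}

Assume the hypotheses of Theorem~\ref{thm:cycles}.
After reflecting coordinates, $\sigma=\one=(1,\ldots,1)$.
The matrix $\mathsf L$ is self-adjoint for $\langle y,z\rangle_h\defeq\sum_ih_iy_iz_i/\sum_ih_i$, and we refer to the components in an orthogonal eigenbasis as \textit{modes}.
For $s>0$, substitute
\begin{equation*}
	t=s\theta,\qquad x=s^2X,\qquad m_i=s^3h_iM_i,\qquad v_i+\varepsilon=s^4h_i^2W_i.
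\end{equation*}
With $e=\varepsilon s^{-4}$ and $\chi=s^2$, the system becomes
\begin{equation}\label{eq:scaled}
	X'=-\frac{M}{\sqrt W},\qquad M'=G-sM,\qquad W'=\rho s\bigl(G^2+eh^{-2}-W\bigr),
\end{equation}
where $G_i=\partial_iU(\chi X)/(\chi h_i)$.
We treat $s$, $e$ and $\chi$ as independent parameters of either sign.
The system is smooth in them, and $G=\mathsf LX$ at $\chi=0$.
Its energy $\chi^{-2}(U(\chi X)-U(0))+\frac12\sum_ih_iM_i^2W_i^{-1/2}$ has derivative $-sS$, where
\begin{equation*}
	S\defeq\sum_i\frac{h_iM_i^2}{\sqrt{W_i}}\left[1+\frac\rho4\left(\frac{G_i^2+eh_i^{-2}}{W_i}-1\right)\right].
\end{equation*}
At $s=e=\chi=0$, we have the \textit{base solution} $(X,M,W)=(\sqrt2\cos\theta,\sqrt2\sin\theta,1)\one$.

A solution with $e=\chi=0$ is \textit{synchronous} if its three components are multiples of $\one$.
Along such a solution the variational equation splits into modes.
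Writing $X,M,W$ for the common scalar values, the mode with eigenvalue $\gamma$ satisfies
\begin{equation}\label{eq:mode}
	\xi'=-W^{-1/2}\eta+\tfrac12MW^{-3/2}\zeta,\qquad
	\eta'=\gamma\xi-s\eta,\qquad
	\zeta'=\rho s(2\gamma X\xi-\zeta).
\end{equation}
On the base solution, $\zeta$ is constant and $\xi''+\gamma\xi=\frac12X\zeta$.
If $\sqrt\gamma$ is not an integer, the unique $2\pi$-periodic solution is $\xi=X\zeta/(2(\gamma-1))$, and it satisfies
\begin{equation}\label{eq:response}
	\int_0^{2\pi}(2\gamma X\xi-\zeta)\dd\theta=\frac{2\pi\zeta}{\gamma-1}.
\end{equation}

\begin{lem}\label{lem:family}
	For $(s,e,\chi)$ near zero, \eqref{eq:scaled} has a periodic solution near the base solution when $\rho=\mathsf R(s,e,\chi)$.
	The solution, its period and $\mathsf R$ are smooth in the parameters, and the solution is synchronous when $e=\chi=0$.
	The function $\mathsf R$ is even in $s$ and in $\chi$, and
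	\begin{equation}\label{eq:R}
		\mathsf R(s,e,\chi)=8+\frac{365}{4}s^2+\frac{8e}{\lambda^2}+O(s^4+e^2+\chi^2).
	\end{equation}
\end{lem}

\begin{proof}
	\textit{Step 1: apply the implicit function theorem.}
	The unknowns are the initial state, a time $T$, and $\rho$.
	We impose the $3d+2$ equations
	\begin{gather}
		\langle M(0),\one\rangle_h=0,\qquad \frac1T\int_0^T\langle W,\one\rangle_h\dd\theta=1,\label{eq:normal}\\
		M(T)=M(0),\qquad X(T)-X(0)\in\RR\one,\label{eq:closing}\\
		\int_0^T\bigl(G^2+eh^{-2}-W\bigr)\dd\theta=0,\qquad \int_0^TS\dd\theta=0.\label{eq:balance}
	\end{gather}
	By \eqref{eq:balance}, both $W$ and the energy return to their initial values.
	The potential energy is strictly increasing in the direction $\one$ near $\sqrt2\,\one$, so \eqref{eq:closing} gives $X(T)=X(0)$.
	Thus solutions of these equations near the base solution are periodic.
	The base solution satisfies them with $T=2\pi$ and $\rho=8$.

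	Consider a vector in the kernel of the linearization there.
	The variation of $T$ affects only the first mode.
	For $k\geq2$, equation \eqref{eq:closing} makes the $k$th mode periodic, and \eqref{eq:balance} and \eqref{eq:response} show that it vanishes.
	In the first mode, \eqref{eq:normal} gives $\zeta=\eta(0)=0$, so $(\xi,\eta)=\xi(0)(\cos\theta,\sin\theta)$.
	The equation $M(T)=M(0)$ now forces the variation of $T$ to vanish, and the first equation of \eqref{eq:balance} gives $\xi(0)=0$.
	The second forces the variation of $\rho$ to vanish, because $\int_0^{2\pi}M^2(X^2-1)\dd\theta=-\pi$.
	The linearization is therefore invertible, and we obtain a locally unique smooth solution.

	\textit{Step 2: use the symmetries.}
	The map $(X,M,W)(\theta)\mapsto(X,-M,W)(-\theta)$ replaces $s$ by $-s$ in \eqref{eq:scaled}.
	The map $(X,M,W)\mapsto(-X,-M,W)$ replaces $\chi$ by $-\chi$.
	After a time shift by about half a period in the second case, both preserve \eqref{eq:normal}--\eqref{eq:balance} and closeness to the base solution.
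	Uniqueness shows that $\mathsf R$ is even in $s$ and $\chi$.
	When $e=\chi=0$, the solution for $d=1$ gives a synchronous solution in dimension $d$, so uniqueness also gives synchrony.

	\textit{Step 3: compute the coefficients.}
	For $s>0$ and $e=\chi=0$, the scalar solution is a rescaled periodic solution of \eqref{eq:adam} with $U=x^2/2$ and $\varepsilon=0$.
	Integrating \eqref{eq:identity} over a period gives
	\begin{equation*}
		\frac{\rho-8}{4}\int a^{-3/4}m^2\dd t=\int\DD\dd t.
	\end{equation*}
	As $s\to0$, we have $a\sim s^2$, $s^{-6}m^2\to2\sin^2\theta$ and $P\to2\cos^2\theta$.
	Lemma~\ref{lem:365} gives $\rho-8\sim\frac{365}4s^2$.

	For $s=\chi=0$, the vector $W$ is constant and $X$ solves a linear oscillator equation.
	By nonresonance, $X$ is a single normal mode.
	Hence the mean of $M_i^2G_i^2$ is half the product of the means of $M_i^2$ and $G_i^2$, and the latter mean is $W_i-eh_i^{-2}$.
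	The last equation of \eqref{eq:balance} becomes
	\begin{equation*}
		\sum_ih_i\bigl(1+O(e)\bigr)\left[1-\frac\rho8\left(1-\frac{e}{h_i^2W_i}\right)\right]=0.
	\end{equation*}
	Thus $\rho=8+8e/\lambda^2+O(e^2)$.
	Taylor's formula and the two symmetries give \eqref{eq:R}.
\end{proof}

\subsection{Selection and stability}

We use the following standard fact \cite[Chapter~II]{Kato}.
Suppose that a family of matrices has the form $\Pi_0+s\Pi_1+O(s^2)$, with $\Pi_0$ diagonalizable.
Its eigenvalues near an eigenvalue $\omega$ of $\Pi_0$ are $\omega+s\omega'+o(s)$, where $\omega'$ ranges over the eigenvalues of the compression of $\Pi_1$ by the eigenprojection of $\omega$.
If $\omega'$ is simple, the corresponding eigenprojection converges as $s\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
	\textit{Step 1: choose the amplitude.}
	For fixed $\varepsilon$, set
	\begin{equation*}
		f(s)\defeq\mathsf R(s,\varepsilon s^{-4},s^2)-8,\qquad
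		f_0(s)\defeq\frac{365}4s^2+\frac{8\varepsilon}{\lambda^2s^4}.
	\end{equation*}
	The minimum of $f_0$ is $\Delta_\lambda(\varepsilon)$.
	If $s_*$ is its minimizer and $u=(s/s_*)^2$, then
	\begin{equation*}
		f_0(s)=\frac{2u+u^{-2}}3\Delta_\lambda(\varepsilon),\qquad sf_0'(s)=\frac{365}2s^2(1-u^{-3}).
	\end{equation*}
	Fix a small $s_0>0$.
	On $[s_*,s_0]$ we have $e=O(s^2)$, so Lemma~\ref{lem:family} gives $f=f_0+O(s^4)$ and $sf'=sf_0'+O(s^4)$.
	If $\delta_0$ is small and \eqref{eq:window} holds, then $s_*<s_0$ and $f(s_*)<\rho-8<f(s_0)$.
	Choose $s\in(s_*,s_0)$ with $f(s)=\rho-8$.
	Then $s^2=O(\rho-8)$, and $u$ is bounded away from $1$ in terms of $\vartheta$.
	After decreasing $\delta_0$, we have $f'(s)>0$.
	Lemma~\ref{lem:family} provides the periodic solution, and $v_i=s^4(h_i^2W_i-e)>0$.

	\textit{Step 2: compute the first-order multipliers.}
	Let $\Pi$ be the return map of \eqref{eq:scaled} to the section $\langle M,\one\rangle_h=0$ near the initial point.
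	Since $e,\chi=O(s^2)$, its derivative at our solution differs by $O(s^2)$ from the derivative at the synchronous solution with parameters $(s,0,0)$.
	The latter has the form $\Pi_0+s\Pi_1+O(s^2)$ and is block diagonal in the modes.

	For $k\geq2$, the block is the monodromy matrix of \eqref{eq:mode} with $\gamma=\gamma_k$.
	At $s=0$ it is diagonalizable, with eigenvalues $1$ and $e^{\pm2\pi i\sqrt\gamma}\neq1$.
	By \eqref{eq:response}, the first eigenvalue becomes
	\begin{equation*}
		1+\frac{16\pi s}{\gamma-1}+O(s^2).
	\end{equation*}
	Liouville's formula gives the determinant $e^{-(1+\rho)sT}=1-18\pi s+O(s^2)$.
	The product of the other two eigenvalues is therefore
	\begin{equation*}
		1-2\pi s\,\frac{9\gamma-1}{\gamma-1}+O(s^2).
	\end{equation*}
	If $\gamma<1/9$, these two are nonreal conjugates, and all three eigenvalues move into the unit disc at first order.
	If $1/9<\gamma<1$, one of the pair moves out at first order.
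	If $\gamma>1$, the first eigenvalue does.

	For the first mode, use the coordinates $(Y,W)$ on the section, with $Y=X^2/2$.
	At $s=0$ the scalar return map is the identity.
	Integrating $-sS$ and $W'$ over an unperturbed period $T=2\pi W^{1/4}$ gives
	\begin{equation*}
		(Y,W)\longmapsto(Y,W)+sT\left(Y\Bigl(\frac\rho4-1-\frac{\rho Y}{8W}\Bigr),\ \rho(Y-W)\right)+O(s^2),
	\end{equation*}
	with a smooth remainder.
	At $Y=W=1$ and $\rho=8$, the corresponding block of $\Pi_1$ is
	\begin{equation*}
		2\pi\begin{pmatrix}-1&1\\8&-8\end{pmatrix}.
	\end{equation*}
	Its eigenvalues are $-18\pi$ and $0$, and its left null vector is $(8,1)$.
	The perturbation fact above now proves the instability assertion.
	When all $\gamma_k<1/9$ for $k\geq2$, it places every multiplier inside the disc except possibly one simple real multiplier $\omega=1+o(s)$.

	\textit{Step 3: determine the remaining multiplier.}
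	Keep $\varepsilon$ and the scale $s$ fixed.
	Let $z(s')$ be the section point of the periodic solution with parameter $s'$, expressed in the variables of scale $s$.
	This multiplies $X$, $M$ and $W$ by the second, third and fourth powers of $s'/s$.
	The point $z(s')$ is fixed by $\Pi$ when $\rho=8+f(s')$.
	Differentiating at $s'=s$ and applying a left eigenvector $l$ of $\omega$ gives
	\begin{equation*}
		(\omega-1)\,l\cdot z'(s)=-f'(s)\,l\cdot\partial_\rho\Pi.
	\end{equation*}
	As $s\to0$, we may normalize $l$ to converge to $(8,1)$ in the first mode and to zero in the others.
	In the first mode, $sz'(s)\to(4,4)$ and $s^{-1}\partial_\rho\Pi\to(\pi/4,0)$, and both vectors are bounded in the other modes.
	Hence
	\begin{equation*}
		\omega-1=-\Bigl(\frac{\pi}{18}+o(1)\Bigr)s^2f'(s)<0.
	\end{equation*}
	All the estimates are uniform for $e=O(s^2)$, so they hold throughout \eqref{eq:window} once $\delta_0$ is small.
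\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:particles}]
	For $N=2$, the Hessian at zero is $I+\frac\beta2\one\one^{\mathsf T}$.
	With $\sigma=\one$, we have $h_i=\lambda=1+\beta$ and $\gamma_2=1/(1+\beta)$.
	Apply Theorem~\ref{thm:cycles}.
	By uniqueness in Lemma~\ref{lem:family}, the solution is invariant under exchanging the particles, so they coincide.
	The same curve then solves the system for every $N$.
	Its variational equation splits into one block for the mean and $N-1$ copies of a block for perturbations with mean zero.
	Neither block depends on $N$, so the multipliers are those for $N=2$, with repetitions.
\end{proof}

\subsection{Convergence below the onset}

\begin{proof}[Proof of Theorem~\ref{thm:onset}]
	Part (ii) is Theorem~\ref{thm:cycles} with $d=1$.
	For (i), normalize $\lambda=1$.
	Theorem~\ref{thm:main} covers $\rho\leq8$.
	Suppose that (i) fails along a sequence with $\varepsilon\to0$ and
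	\begin{equation*}
		0<\delta\defeq\rho-8\leq(1-\vartheta)\Delta_1(\varepsilon).
	\end{equation*}
	All limits below are taken along this sequence or a subsequence.

	By Lemma~\ref{lem:bounds}, a solution that does not converge to the origin has a compact invariant $\omega$-limit set $\Gamma\neq\{0\}$.
	On $\Gamma$ we have $\lvert x\rvert+\lvert\dot x\rvert\leq R$, with $R$ fixed.
	Hence $v\leq g(R)^2<K^2$ and $\lvert m\rvert\leq g(R)$ there, and $x^2$, $U$ and $g^2$ are uniformly comparable.
	Let
	\begin{equation*}
		F\defeq\max_\Gamma\FF>0,\qquad A\defeq F^{4/9},
	\end{equation*}
	and consider the solution in $\Gamma$ with $\FF(0)=F$.
	Proposition~\ref{prop:identity} and Lemma~\ref{lem:signs} give
	\begin{equation}\label{eq:near-eight}
		\dot\FF\leq\frac14a^{-3/4}m^2\left(\delta-\frac{8\varepsilon}{a^2}\right)-\DD\leq\delta\FF-\DD.
	\end{equation}
	Since $\FF\leq\FF(0)$ on $\Gamma$, for every fixed $T$ we obtain
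	\begin{equation}\label{eq:plateau}
		\FF=(1+o(1))F\quad\text{on }[-T,0],\qquad \int_{-T}^0(\sC+\DD)\dd t=o(F).
	\end{equation}
	The terms $2a^{1/4}U$ and $a^{-3/4}m^2=a^{5/4}\dot x^2$ are uniformly bounded on $\Gamma$.
	Integrating $\FF\leq2\FF_0$ over $[-1,0]$ therefore shows that $F$ is bounded.

	\textit{Step 1: bound $a$ from above.}
	Let $\bar a=\max_\Gamma a$.
	If $\delta\bar a^2\leq8\varepsilon$, then $\dot\FF\leq-\DD$ on $\Gamma$, and our solution has $\DD=0$ at negative times.
	This contradicts $F>0$, by Lemma~\ref{lem:signs}(iii).
	Thus $\varepsilon=o(\bar a^2)$.
	At a point of $\Gamma$ where $a=\bar a$, we have $\dot a=0$ and hence $g^2=\bar a^2-\varepsilon$.
	It follows that $F\geq c\bar a^{9/4}$.
	Therefore $a\leq CA$ on $\Gamma$, and $\varepsilon=o(A^2)$.

	\textit{Step 2: bound $a$ from below.}
	The function $J\defeq a^{1/4}xm$ satisfies
	\begin{equation*}
		\dot J=-a^{-3/4}m^2+a^{1/4}xg-J+\frac\kappa4J(P-1).
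	\end{equation*}
	We have $\lvert J\rvert\leq C\sqrt a\,\FF$.
	Since $\ell'\geq1$, we also have $\lvert J(P-1)\rvert\leq C\lvert\sB m\rvert\leq C\sqrt{\sC\FF}$.
	Let $I\subset[-T-1,0]$ be an interval of length one, and put $a_I=\max_Ia$.
	The equation for $v$ gives $\int_Ig^2\dd t\leq Ca_I^2$.
	Integrating the formula for $\dot J$ over $I$ and using \eqref{eq:plateau}, we find
	\begin{equation*}
		(1+o(1))F\leq2\int_I\FF_0\dd t\leq Ca_I^{9/4}+C\sqrt{a_I}\,F+o(F).
	\end{equation*}
	As $A$ is bounded, this forces $a_I\geq cA$.
	Because $\dot a\geq-\kappa a$, we conclude that $a\geq cA$ on $[-T,0]$ far enough along the sequence, with $c$ independent of $T$.

	\textit{Step 3: show that $A\to0$.}
	Otherwise a subsequence of the solutions converges locally uniformly on $(-\infty,0]$ to a solution with $\varepsilon=0$, $\rho=8$ and $a\geq c$.
	By \eqref{eq:plateau}, the limit has $\DD=0$.
	Lemma~\ref{lem:signs}(iii) gives $v=0$, a contradiction.

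	\textit{Step 4: average the fast oscillation.}
	Put $s=\sqrt A$ and write
	\begin{equation*}
		a^2=A^2W,\qquad x=A\sqrt{2Y}\cos\phi,\qquad m=A\sqrt{2Ya}\,\sin\phi.
	\end{equation*}
	On $[-T,0]$, Steps 1 and 2 give $c\leq W\leq C$, and $\FF\leq F$ gives $Y\leq C$.
	In particular $P$ is bounded, so $\sB m=O(sF)$ and $\sC=O(s^2F)$.
	By \eqref{eq:plateau},
	\begin{equation}\label{eq:invariant}
		2YW^{1/8}\longrightarrow1.
	\end{equation}
	Since $g(x)=x+O(x^3)$ and $\varepsilon=o(A^2)$, the equations of motion give
	\begin{equation*}
		\dot W=8(2Y\cos^2\phi-W)+o(1),\qquad \dot Y=O(1),\qquad \dot\phi=s^{-1}W^{-1/4}+O(1).
	\end{equation*}
	Along a subsequence, $(Y,W)$ converges locally uniformly on $(-\infty,0]$.
	A full turn of $\phi$ takes time $O(s)$.
	During it, $Y$ and $W$ change by $O(s)$, and $\dot\phi$ is constant up to a factor $1+O(s)$.
	Time integrals of continuous functions of $(Y,W,\phi)$ may therefore be replaced in the limit by the integrals of their $\phi$-averages.
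	Together with \eqref{eq:invariant}, this shows that the limit solves
	\begin{equation*}
		\dot W=8\left(\tfrac12W^{-1/8}-W\right),\qquad c\leq W\leq C\quad\text{on }(-\infty,0].
	\end{equation*}
	The right-hand side is strictly decreasing in $W$, so the only such solution is the constant $W=Y=2^{-8/9}$.

	\textit{Step 5: compare gain and dissipation.}
	Put $a_*=2^{-4/9}A$.
	Uniformly on $[-1,0]$,
	\begin{equation*}
		a=(1+o(1))a_*,\qquad P=2\cos^2\phi+o(1),\qquad m^2=a_*^3\bigl(2\sin^2\phi+o(1)\bigr).
	\end{equation*}
	We integrate the first inequality in \eqref{eq:near-eight}, using $\FF(0)\geq\FF(-1)$ and Lemma~\ref{lem:365}.
	After division by $a_*^{9/4}/4$, this gives
	\begin{equation*}
		\delta\geq(1-o(1))\left(\frac{8\varepsilon}{a_*^2}+\frac{365}{4}a_*\right)\geq(1-o(1))\Delta_1(\varepsilon),
	\end{equation*}
	which contradicts the choice of $\delta$.
\end{proof}

\appendix

\section{Auxiliary results}\label{sec:aux}

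\begin{lem}\label{lem:bounds}
	Let $U$ be a smooth $2$-well, $\rho_1=1$, $8\leq\rho\leq9$ and $\varepsilon>0$.
	Every solution is bounded for $t\geq0$.
	There is $R$, depending only on $U$, such that $\lvert x\rvert+\lvert\dot x\rvert\leq R$ on every compact invariant set.
\end{lem}

\begin{proof}
	Concavity of $\sqrt U$ makes both $U/x^2$ and $g/\sqrt U$ nonincreasing on $(0,\infty)$.
	Hence
	\begin{equation}\label{eq:doubling}
		g(kx)\leq kg(x),\qquad k\geq1,\quad x>0.
	\end{equation}

	\textit{Step 1: bound the speed.}
	The velocity $u=\dot x$ satisfies $\dot u=-g/a-u-\kappa u(P-1)$.
	Since $P\geq g^2/a^2$, Young's inequality gives $u\dot u\leq(4\kappa)^{-1}+(\kappa-1)u^2$.
	Thus $\frac{\mathrm d}{\mathrm dt}(1+u^2)\leq7(1+u^2)$.

	Let $t\geq1$ be a time at which $\bar u\defeq\lvert u(t)\rvert$ is the largest speed so far, and put $L=\lvert x(t)\rvert+\bar u$.
	If $\bar u$ exceeds an absolute constant, then $c\bar u\leq\lvert u\rvert\leq\bar u$ on $[t-1,t]$, and $x$ is monotone there.
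	It follows that $\lvert x\rvert\geq cL$ on at least half of this interval.
	Indeed, this holds on the whole interval if $\lvert x(t)\rvert\geq2\bar u$.
	Otherwise $L<3\bar u$, and the lower bound on the speed limits the time spent near zero.
	By the equation for $v$ and \eqref{eq:doubling}, $a(t)\geq cg(L)$.

	On the other hand, $\lvert x(t-r)\rvert\leq(1+r)L$, so variation of constants and \eqref{eq:doubling} give
	\begin{equation*}
		\lvert m(t)\rvert\leq e^{-t}\lvert m(0)\rvert+2g(L).
	\end{equation*}
	Therefore $\bar u\leq C(1+\lvert m(0)\rvert/g(1))$, and the speed is bounded.
	On a compact invariant set, apply this argument at a point of maximal speed and integrate from $-\infty$.
	The initial momentum disappears, so the bound is uniform.

	\textit{Step 2: bound the position.}
	Now let $\bar u$ be a positive bound for the speed.
	Suppose that $\lvert x\rvert$ reaches a record value $L>2\lvert x(0)\rvert$ at time $t$, say with $x(t)=L$.
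	Then $m(t)\leq0$, while $x\geq L/2$ on $[t-T,t]$ for $T=L/(2\bar u)$.
	Hence
	\begin{equation*}
		0\geq m(t)\geq\tfrac12(1-e^{-T})g(L)-e^{-T}\bigl(g(L)+\lvert m(0)\rvert\bigr),
	\end{equation*}
	which is impossible for large $L$.
	On a compact invariant set, use a point where $\lvert x\rvert$ is maximal, and the term $m(0)$ is again absent.
	Boundedness of $m$ and $v$ follows from that of $x$.
\end{proof}

\section{Proof of sharpness of the constant}\label{sec:sharp}

We find a half oscillation that restores both the energy and the second-moment variable, and we close it by reflection.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
	\textit{Step 1: rescale.}
	Normalize $c=1$, and define $s>0$ by $\sqrt\varepsilon=s^{2(p-1)}$.
	With $t=s\theta$, $x=s^2X$, $m=s\sqrt\varepsilon M$ and $v+\varepsilon=\varepsilon W$, the system is
	\begin{equation*}
		X'=-\frac M{\sqrt W},\qquad M'=G_s(X)-sM,\qquad W'=\rho s\bigl(G_s(X)^2+1-W\bigr).
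	\end{equation*}
	Here $G_s(X)=U'(s^2X)/\sqrt\varepsilon$ converges locally uniformly to $G_0(X)=\operatorname{sign}(X)\lvert X\rvert^{p-1}$.
	The energy $\int_0^XG_s+\frac12M^2W^{-1/2}$ has derivative
	\begin{equation*}
		-sM^2W^{-3/2}\Bigl[W+\frac\rho4\bigl(G_s^2+1-W\bigr)\Bigr].
	\end{equation*}

	Start at $(X_0,0,W_0)$, with $(X_0,W_0)$ in a compact subset of $(0,\infty)\times(1,\infty)$, and stop at the next zero of $M$.
	For $s=0$, this half oscillation ends transversally at $X=-X_0$ and crosses $X=0$ with $M\neq0$.
	The vector field is locally Lipschitz away from $X=0$.
	Near the crossing we may use $X$ as the independent variable, and the resulting equation is Lipschitz in $(M,W)$.
	For small $s$, the half oscillation is therefore unique and continuous in its initial data.
	By compactness and uniqueness, it converges uniformly as $s\to0$.

	\textit{Step 2: compute the limiting increments.}
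	Let $\langle\cdot\rangle$ denote the time average at $s=0$.
	Under this average, $y=\lvert X/X_0\rvert^p$ has the beta distribution with parameters $(1/p,1/2)$.
	Moreover, $M^2$ is proportional to $1-y$, and $G_0^2$ is proportional to $y^{2-2/p}$.
	The mean of $1-y$ is $p/(p+2)$.
	Weighting by $G_0^2$ changes the parameters to $(2-1/p,1/2)$ and this mean to $p/(5p-2)$.
	Hence
	\begin{equation*}
		\frac{\langle M^2G_0^2\rangle}{\langle M^2\rangle\langle G_0^2\rangle}=\frac{p+2}{5p-2}=1-\frac4{r_p}.
	\end{equation*}
	Use $Z\defeq\langle G_0^2\rangle$, a positive multiple of $X_0^{2p-2}$, as a coordinate in place of $X_0$.
	After division by $s$, the increment of $W$ and the loss of energy converge uniformly to positive continuous multiples of
	\begin{equation*}
		f_1=Z+1-W_0,\qquad f_2=W_0+\frac\rho4f_1-\frac{\rho}{r_p}Z,
	\end{equation*}
	respectively.

	\textit{Step 3: close the orbit.}
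	Since $\rho>r_p$, the affine map $(f_1,f_2)$ is invertible and vanishes at
	\begin{equation*}
		Z=\frac{r_p}{\rho-r_p}>0,\qquad W_0=Z+1.
	\end{equation*}
	Its Brouwer degree on a small disc around this point is nonzero.
	Multiplication of the components by positive functions, and uniformly small perturbations, preserve the degree.
	For every small $s$, there is thus a half oscillation that restores both $W$ and the energy.
	It ends with $M=0$ and $X<0$, so evenness of $U$ gives $X=-X_0$.
	Continuing it by the symmetry $(X,M)\mapsto(-X,-M)$ produces a nonconstant periodic solution.
	Since $W>1$ along it, we have $v>0$.
\end{proof}

\end{document}
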